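# Spurious Local Minima are Avoidable in Two-Layer ReLU Networks, but Only with Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting a sum of $k$ ReLU neurons by a sum of $n\ge k$ ReLU neurons, under the squared loss and Gaussian inputs. Safran and Shamir proved that for $6\le n=k\le 20$, nearly all high-dimensional targets lead to spurious local minima. We ask whether any wide target avoids them. For every $k\ge4$, we construct an open set of targets with no spurious local minima at any width $n\ge k$. Consequently, for every target with $k\geq 4$ linearly independent neurons, orthonormal ones included, some Gaussian input covariance makes all local minima global. Changing one angle in the construction gives an open set of targets that have spurious local minima at $n=k$, and none once a single neuron is added. The constructions are necessarily ill-conditioned: *every* target with condition number at most $ck^{1/10}$ has spurious local minima at $n=k$.

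## 1 Introduction

A common way to explain the success of local search on a non-convex problem is to show that all its local minima are global. A basic test case for neural networks is

$$
\min_{w_1,\dots,w_n\in\mathbb R^d}F(w_1,\dots,w_n),\qquad F=\frac12\,\mathbb E_{x\sim\mathcal N(0,I)}\Big(\sum_{i=1}^n[w_i^\top x]_+-\sum_{l=1}^k[v_l^\top x]_+\Big)^2, \tag{1}
$$

where the target $v_1,\dots,v_k$ is fixed and $n\ge k$. Safran and Shamir [10] showed that this explanation fails for orthonormal targets with $6\le n=k\le20$. They deduced that it fails for nearly all targets of these sizes in high dimension.

Can "nearly all" be replaced by "all"? Orthonormal neurons and isotropic inputs look like the most favorable case, so one might expect every sufficiently wide target to have spurious local minima.

We show that this is true for well-conditioned targets and false in general. Our benign targets consist of one large neuron and a narrow fan of successively smaller ones, placed at an angle $\omega$ from it. At $\omega=105^\circ$ there are no spurious local minima for any $n\ge k$. At $\omega=100^\circ$ there are some for $n=k$, and none for $n\geq k+1$. Both statements survive small perturbations of the target in any dimension. The second one proves, for targets of arbitrary width, the effect of mild over-parameterization that [10] observed experimentally.

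Sec. 2 states the results and outlines the argument, and Sec. 3 contains the proofs. None of them is computer-assisted.

### 1.1 Related Work

Global positive results for Eq. (1) concern very small targets. Tian [13] analyzed a single neuron, and Wu, Luo and Lee [14] treated two orthogonal neurons under a norm constraint. Li et al. [8] classified the critical points for $n=k=2$ and unit target neurons at an angle of at most $90^\circ$. To our knowledge, no target with more than two non-parallel neurons was known to be free of spurious local minima, at any width. Results for wider targets change the loss [6], or assume that it is already small [15].

The closest work is by Zimmermann et al. [16]. They prove that planar targets have no spurious local minima once a trainable linear skip connection is added. Without it, they exhibit a planar three-neuron target with spurious local minima at every $n\ge3$. They also show that local minima lie in the span of the target. We use a version of that fact (Lemma 2). The planar differential equation and the interlacing argument in Sec. 3.1.2 also appear in their analysis. Our main tasks are to control the linear part of the residual, which a skip connection removes, and to pass to targets of full rank.

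On the negative side, Arjevani and Field [1, 2] study families of spurious minima for wide orthonormal targets, and Huang et al. [7] organize such minima by the number of anti-aligned neurons. Theorem 3 produces minima of this kind with no symmetry assumption. Splitting a neuron is known to turn certain minima into saddles [2, 5, 11]. Sandbrink et al. [9] find empirically that dissimilar target neurons improve the success rate of training. Our results concern the existence of local minima, not the size of their basins.

## 2 Main Results and Proof Technique

Since $n\geq k$, a local minimum is spurious exactly when its loss is positive. Local minima need not be strict, and may contain zero neurons.

**Theorem 1.** *For every $k\ge4$ and $d\ge2$, there is a non-empty open set of targets in $(\mathbb R^d)^k$ for which Eq. (1) has no spurious local minima, for any $n\ge k$.*

**Corollary 1.** *Let $v_1,\dots,v_k\in\mathbb R^d$ be linearly independent, with $k\ge4$. There is a positive definite $\Sigma$ such that Eq. (1), with $x\sim\mathcal N(0,\Sigma)$, has no spurious local minima for any $n\ge k$.*

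Theorem 1 follows from a more precise statement. Write $u(\theta)=(\cos\theta,\sin\theta)\in\mathbb R^2\subseteq\mathbb R^d$. A *fan* is a target $v_l=m_lu(\tau_l)$ with

$$
0=\tau_1<\tau_2=\omega<\tau_3<\dots<\tau_k\le\omega+\delta,\qquad 0<m_{l+1}\le q\,m_l .
$$

Let $\omega_*\approx102.55^\circ$ be the solution of $\tan\omega=\omega-2\pi$ in $(\pi/2,\pi)$.

**Theorem 2.** *For every $\omega\in(\pi/2,3\pi/5)\setminus\{\omega_*\}$ there is $\delta>0$ with the following property. Fix $k\ge4$, $d\ge2$ and angles $\tau_l$ as above. If $q$ is small enough, then each such fan has a neighborhood in $(\mathbb R^d)^k$ throughout which:*

1. *There are no spurious local minima for any $n\ge k+1$.*
2. *For $n=k$, there are none if $\omega>\omega_*$, and there is at least one if $\omega<\omega_*$.*

**Remark 1.** We obtain $q$ and the neighborhood by compactness. We have no explicit bounds on them, and make no claim about the running time of gradient descent.

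The next result shows that some ill-conditioning is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $v_1,\dots,v_k$ be linearly independent, let $\kappa$ be the condition number of the matrix they form, and let $n=k$. For every $S\subseteq\{1,\dots,k\}$ with $1\le|S|\le ck/\kappa^{10}$, there is a spurious local minimum at which $w_l$ is within angle $1/(3\kappa)$ of $-v_l$ for $l\in S$, and of $v_l$ for $l\notin S$.*

In particular, every sufficiently wide target with bounded $\kappa$ has exponentially many spurious local minima, even up to permutations.

We now outline the proof of Theorem 2. Represent the network by the measure $\mu=\sum_i|w_i|\delta_{w_i/|w_i|}$ on the unit sphere, so that it computes $g(x)=\int[u^\top x]_+\,d\mu(u)$. Define $\nu$ and $h$ in the same way for the target, and let

$$
\eta=\mu-\nu,\qquad R=g-h,\qquad \Phi(w)=\mathbb E\big[R(x)[w^\top x]_+\big].
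$$

These definitions make sense for any finite non-negative measure $\mu$, which lets us treat all widths at once. Call $\mu$ *stationary* if $\nabla\Phi=0$ on its support. Call it *admissible* if, in addition, the map $X\mapsto\mathbb E(g(Xx)-h(x))^2$ has zero gradient and a positive semidefinite Hessian at $X=I$. Every local minimum is admissible. The key lemma is the following.

**Lemma 1.** *In the setting of Theorem 2, let $d=2$, let the target be a fan with $q$ small enough, and let $\mu$ be admissible with $R\neq0$. Then on the unit circle:*

1. *$\nabla\Phi$ has at most $k$ zeros, and at most $k-1$ if $\omega>\omega_*$.*
2. *At each of these zeros, $\nabla^2\Phi$ has a negative eigenvalue.*
3. *$\Phi$ changes sign at most four times.*

If there are more neurons than zeros, then two neurons share a direction, and by part 2 separating them decreases the loss. Part 3 prevents very small neurons from being trapped outside the plane when the target is perturbed.

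To prove the lemma we let $q\to0$. In the limit, the first few target neurons are matched, the next one generates the residual, and the others are negligible. This limiting problem can be solved by sign arguments.

## 3 Proofs

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Gaussian $L^2$ norm. Constants $C$ may change from line to line.

The kernel $\mathbb E[[w^\top x]_+[v^\top x]_+]$ is twice continuously differentiable on pairs of non-zero vectors [10; 11, Lemma 1]. Hence, under weak convergence of $(\mu,\nu)$, the functions $\Phi$ converge in $C^2$ near the sphere and admissibility is preserved. If all $w_i\ne0$, then $\nabla_{w_i}F=\nabla\Phi(w_i)=\mathbb E[R\,\mathbf 1_{w_i^\top x>0}\,x]$, and the second derivative of $F$ in the direction $(e_1,\dots,e_n)$ is

$$
\mathbb E\Big(\sum_i\mathbf 1_{w_i^\top x>0}\,e_i^\top x\Big)^2+\sum_i\frac{e_i^\top\nabla^2\Phi(w_i/|w_i|)\,e_i}{|w_i|}. \tag{2}
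$$

For stationary $\mu$, homogeneity gives $\Phi=0$ on the support. Therefore

$$
\mathbb E[Rg]=0,\qquad\|R\|^2=-\sum_l\Phi(v_l). \tag{3}
$$

Finally, suppose that $R(x)\ge-K|x|$, and that $\nabla\Phi(u)=0$ for some $u$ at angle $\vartheta$ from $v$. Then

$$
-\Phi(v)=v^\top\nabla\Phi(u)-\Phi(v)=-\mathbb E\big[R\,|v^\top x|\,\mathbf 1_{(u^\top x)(v^\top x)<0}\big]\le C_dK|v|\vartheta^2. \tag{4}
$$

The next three lemmas are proved in Sec. 3.4.

**Lemma 2.** *An admissible measure is supported in the span of the target neurons.*

**Lemma 3.** *Let $y_1,\dots,y_j$ be distinct unit vectors in an open half-space. For every small enough $\gamma>0$ there is $C$ with the following property. Suppose that the target consists of $j$ neurons, with $v_l$ within angle $\gamma/2$ of $y_l$, and that $\epsilon=\|g-h\|\le\min_l|v_l|/C$. Then:*

1. *The $\mu$-mass at angle more than $\gamma$ from all $y_l$ is at most $C\epsilon$.*
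2. *$g(x)-h(x)\ge-C\epsilon|x|$ for all $x$.*
3. *Each $v_l$ is within angle $C(\epsilon/|v_l|)^{2/3}$ of the support of $\mu$.*

**Lemma 4.** *Let $\eta$ be supported in $\mathbb R^2\subset\mathbb R^d$. Suppose that on the unit circle, $\Phi$ is not identically zero and changes sign at most four times. Then no unit vector $z\notin\mathbb R^2$ satisfies both $\nabla\Phi(z)=0$ and $\nabla^2\Phi(z)\succeq0$.*

### 3.1 Proof of Theorem 2

#### 3.1.1 Reduction to Lemma 1

Fix a fan to which Lemma 1 applies. Let $n_0=k$ if $\omega>\omega_*$, and $n_0=k+1$ otherwise. Suppose that a sequence of targets, indexed by $t$, converges to the fan, and that each has a spurious local minimum at some width $n_t\ge n_0$.

These minima have no zero neuron. Otherwise, perturbing that neuron would show $\Phi_t\ge0$ everywhere, and Eq. (3) would give $R_t=0$.

By Eq. (3), $\|g_t\|\le\|h_t\|$, so the total masses $\sqrt{2\pi}\,\mathbb Eg_t$ are bounded. Pass to a subsequence along which $\mu_t$ converges to an admissible $\mu$, and the directions of the first $n_0$ neurons converge to $z_1,\dots,z_{n_0}$. Then $\nabla\Phi(z_i)=0$.

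When $\|R_t\|$ is small, Lemma 3 and Eqs. (3)–(4) give $\|R_t\|^2\le C\|R_t\|^{7/3}$. Thus $\|R_t\|$ is bounded away from zero, and $R\ne0$. By Lemma 2, $\mu$ is planar, so Lemma 1 applies to it.

If $z_i\notin\mathbb R^2$, then $|w_i|\to0$. Perturbing only this neuron in Eq. (2) and multiplying by $|w_i|$ gives $\nabla^2\Phi(z_i)\succeq0$. This contradicts Lemmas 1(3) and 4, so all $z_i$ lie in the plane.

By Lemma 1(1), $z_i=z_{i'}$ for some $i\ne i'$. Perturb these two neurons by $e$ and $-e$, and multiply Eq. (2) by the bounded factor $|w_i||w_{i'}|/(|w_i|+|w_{i'}|)$. The first term tends to zero, and the second to $e^\top\nabla^2\Phi(z_i)e$. Hence $\nabla^2\Phi(z_i)\succeq0$, contradicting Lemma 1(2).

It remains to prove Lemma 1 and to construct a spurious minimum for $\omega<\omega_*$.

#### 3.1.2 Closed-form Expressions in the Plane

Parameterize unit inputs by $x(\alpha)=u(\alpha+\pi/2)$, so that $u(\theta)^\top x(\alpha)=\sin(\theta-\alpha)$. Write $R(\alpha)$ for $R(x(\alpha))$, and set

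$$
\rho(\alpha)=\int|\sin(\theta-\alpha)|\,d\eta(\theta),\qquad \ell=\int u\,d\eta,\qquad p=\frac\pi2\ell,
$$

$$
\Gamma(\theta)=\int_{\theta-\pi}^\theta R\,x\,d\alpha=\pi\nabla\Phi(u(\theta)),\qquad \varphi(\theta)=\Gamma(\theta)^\top u(\theta)=\pi\Phi(u(\theta)).
$$

Direct calculation gives

$$
2R=\rho+\ell^\top x,\qquad\Gamma'=\rho\,x,\qquad\Gamma(\theta)+\Gamma(\theta+\pi)=p, \tag{5}
$$

$$
\varphi'=\Gamma^\top x,\qquad\varphi''+\varphi=\rho,\qquad\varphi(\theta+\pi)=\varphi(\theta)-p^\top u(\theta). \tag{6}
$$

In particular, $\rho(\theta)/\pi$ is the tangential eigenvalue of $\nabla^2\Phi(u(\theta))$.

A *sinusoid* is a function $\alpha\mapsto s^\top x(\alpha)$. We call $\psi$ *concave* if $\psi''+\psi\le0$ as a distribution, and *convex* if $-\psi$ is concave. On an interval shorter than $\pi$ with midpoint $\alpha_0$, divide by $\cos(\alpha-\alpha_0)$ and use the variable $\tan(\alpha-\alpha_0)$. This turns these notions into the usual ones, and sinusoids into affine functions.

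The distribution $\rho''+\rho$ is twice the sum of $\eta$ and its shift by $\pi$. So $\rho$ is concave away from $\operatorname{supp}\mu+\pi\mathbb Z$, and convex away from the *target lines* $\tau_l+\pi\mathbb Z$.

**Lemma 5.** *Let $\psi$ be continuous and concave on $[a,b]$, with $b-a<\pi$ and $\int_a^b\psi\,x=0$. Then either $\psi\equiv0$, or $\psi$ has sign pattern $(-,+,-)$ and is negative at both endpoints. If $\psi$ is a sinusoid, then $\psi\equiv0$.*

*Proof.* If $\psi$ changes sign at most once, integrating it against a suitable $\sin(\alpha-\zeta)$ shows that $\psi\equiv0$. A concave function with two sign changes has the stated form. ∎

It follows that a stationary $\mu$ has finite support. Indeed, let $\theta<\theta'<\theta''$ be zeros of $\Gamma$ between two consecutive target lines. Apply Lemma 5 to $-\rho$ on each side of $\theta'$. If $\rho(\theta')>0$, then $\rho$ is negative somewhere on both sides, contradicting convexity. So $\rho$ vanishes on both sides, and $\theta'\notin\operatorname{supp}\mu$.

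**Lemma 6.** *Let $\mu$ be stationary for a fan, with $R\ne0$. Suppose that the zero set of $\Gamma$ is non-empty and lies in an arc shorter than $\pi$. Then it is a finite set $\theta_1<\dots<\theta_r$, and:*

1. *$\rho(\theta_i)<0$ for all $i$, and every gap $(\theta_i,\theta_{i+1})$ meets a target line.*
2. *$\varphi\le0$ on $A=[\theta_1,\theta_r]$.*
3. *If $\varphi$ has at most one zero on $A+\pi$, then it changes sign at most four times.*

*Proof.* (1) Let $\theta_1<\dots<\theta_r$ be any finite set of zeros containing $\operatorname{supp}\mu$. If $r=1$, then $\rho(\theta_1)=-\int|\sin(\theta-\theta_1)|\,d\nu<0$.

If $r\ge2$, Lemma 5 applies to $\rho$ on every gap. By continuity, either the claim holds or $\rho\equiv0$ on $A$. In the latter case $\rho\ge0$ on $J=[\theta_r,\theta_1+\pi]$, by concavity. We have $g=0$ on $J$, so $\ell^\top x\le-\rho$ there. By Eq. (5),

$$
\frac\pi2|\ell|^2=\int_J\rho\,\ell^\top x\le-\int_J\rho^2 ,
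$$

which forces $R=0$. This proves the claim for the chosen set. In particular $r\le k+1$, so the entire zero set is finite.

(2) For $\theta$ in a gap, $\varphi(\theta)$ is the integral of $\rho(\alpha)[\sin(\theta-\alpha)]_+$ over that gap. Subtract from the convex second factor the sinusoid that agrees with it at the two zeros of $\rho$. The integral is unchanged, and the integrand becomes non-positive.

(3) Consider either arc between $A$ and $A+\pi$, traversed starting from $A$. On it $\rho$ is concave, and $\varphi$ is initially negative. If $\varphi$ has a strict sign between two zeros less than $\pi$ apart, then $\rho=\varphi''+\varphi$ takes the opposite sign somewhere between them. Three sign changes of $\varphi$ would therefore give $\rho$ the signs $+,-,+$, which is impossible.

So each of the two arcs carries at most one run of positive values. Any positive run on $A+\pi$ contains an endpoint of $A+\pi$, and joins one of these. There are thus at most two positive runs. ∎

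For an interval $J$ of length at most $\pi$, let $G_J=\int_Jxx^\top$ and $P_J=(\frac\pi2I+G_J)^{-1}$. By Eq. (5),

$$
\int_J\rho\,x=p\quad\Longleftrightarrow\quad\ell=2P_J\int_JR\,x. \tag{7}
$$

**Lemma 7.** *Let $J=[a,b]$ have length $\Delta\in(0,\pi)$.*

1. *If $s,s'\ne0$, and $s^\top x$ and $s'^\top x$ are non-negative on $J$, then $s^\top P_JG_Js'>0$.*
2. *$u(b)^\top P_JG_J\,x(b)>0$.*
3. *The vector $\xi=(\frac\pi2G_J^{-1}-I)x(b)$ satisfies $\xi^\top x>0$ on $[b,a+\pi]$.*
4. *If $\Delta<\pi-\omega_*$, then $x(\alpha)^\top P_Jx(b)>0$ on $J$. If $\Delta>\pi-\omega_*$, then $x(a)^\top P_Jx(b)<0$.*

This is also proved in Sec. 3.4. For $b<\tau\le c\le b+\pi$, define

$$
\Psi_\tau(b,c)=\int_b^\tau\sin(\tau-\alpha)\,x(\alpha)^\top P_{[b,c]}\,x(c)\,d\alpha .
$$

By parts 2 and 4 of Lemma 7, $\Psi_\tau(b,c)>0$ if $c=\tau<b+\pi$, or if $c-b<\pi-\omega_*$. By continuity and compactness, we can choose $\delta\le3\pi/5-\omega$ such that

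$$
\Psi_\omega(b,c)>0\qquad\text{for }0\le b<\omega\le c\le\omega+\delta. \tag{8}
$$

If $\omega<\omega_*$, Lemma 7(4) lets us require also that

$$
\Psi_\tau(b,\pi)<0\qquad\text{for }\omega\le b<\tau\le\omega+\delta. \tag{9}
$$

This fixes $\delta$.

#### 3.1.3 The Limit $q\to0$

Suppose that Lemma 1 fails along a sequence, indexed by $t$, with $q\to0$. Rescale both networks so that $\|R_t\|=1$. Along a subsequence there is $j\in\{0,\dots,k\}$ such that $m_l\to\infty$ for $l\le j$, $m_{j+1}\to m<\infty$, and $m_l\to0$ for $l>j+1$.

We may also assume that $R_t\to R$ weakly in $L^2$. Then $\Gamma_t\to\Gamma$ uniformly, $\ell_t\to\ell$, and Eqs. (5)–(7) hold in the limit. Unindexed symbols now refer to this limit.

If $j\ge1$, apply Lemma 3 to the first $j$ target neurons, with $\epsilon=O(1)$. It gives $R_t\ge-C|x|$, and a zero of $\Gamma_t$ within $Cm_l^{-2/3}$ of $\tau_l$ for each $l\le j$. Hence $\Gamma(\tau_l)=0$, and $-\Phi_t(v_l)\le Cm_l^{-1/3}\to0$ by Eq. (4). For every $j$, Eq. (3) now yields

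$$
j<k,\qquad m>0,\qquad\Gamma(\tau)\ne0,\qquad\text{where }\tau:=\tau_{j+1}.
$$

If $j=0$, the measures $\mu_t$ are bounded. A subsequence converges to an admissible $\mu$ for the one-neuron target $mu(0)$. By Lemma 2, its support lies in $\{0,\pi\}$. There is no atom at $0$, since $\Gamma(0)\ne0$. There is none at $\pi$, since it would make $\varphi(\pi)>0$. Thus $\mu=0$, $p\ne0$, and $\Gamma$ vanishes only at $\pi$.

If $j\ge1$, Lemma 3(1) lets us assume that $\mu_t\to\mu$ vaguely on the circle with $\tau_1,\dots,\tau_j$ removed. Then $\Gamma=0$ on $\operatorname{supp}\mu$. Away from the first $j$ target lines, $\rho''+\rho$ is obtained from $\mu-m\delta_\tau$ as before. So $\mu$ has finite support, and $\rho$ is piecewise sinusoidal, with jumps only at those lines. Neurons near $\tau_1,\dots,\tau_j$ are inactive at any fixed $\alpha\in(\tau_j,\pi)$, and therefore

$$
R(\alpha)=\int[\sin(\theta-\alpha)]_+\,d\mu(\theta)-m[\sin(\tau-\alpha)]_+\qquad\text{on }(\tau_j,\pi). \tag{10}
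$$

In particular, $R\ge0$ on $[\tau,\pi)$.

#### 3.1.4 Zeros of the Limit

Let $j\ge1$. Take any finite set $Z$ of zeros of $\Gamma$ that contains $\tau_1,\dots,\tau_j$ and $\operatorname{supp}\mu$. Call $\alpha\in[0,\pi]$

- a *positive node* if $\alpha\in Z$, in which case $\Gamma(\alpha)=0$;
- a *negative node* if $\alpha+\pi\in Z$, in which case $\Gamma(\alpha)=p$.

Thus $0$ is positive, $\pi$ is negative, and $\tau$ is not positive. Consecutive nodes bound *pieces*. On each piece $\rho$ is concave, and it is a sinusoid unless $\tau$ is interior to the piece.

We begin with an observation. Suppose that $\rho\ge M\ge0$ on $(\tau,\pi)$, and let $a$ be the last node before $\tau$. Since $\rho$ is a sinusoid on $(a,\tau)$, there is $\zeta\in[a,\tau]$ such that $\rho(\alpha)\sin(\alpha-\zeta)\ge0$ on $(a,\pi)$. Moreover, $\int_{3\pi/5}^\pi\sin(\alpha-\zeta)\,d\alpha\ge2\sin^2(\pi/5)>0.69$. As $\Gamma(\pi)-\Gamma(a)\in\{0,p\}$, we get

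$$
0.69\,M\le\int_a^\pi\rho(\alpha)\sin(\alpha-\zeta)\,d\alpha\le|p|. \tag{11}
$$

**Step 1: $p\ne0$.** Otherwise $\rho=2R\ge0$ on $(\tau,\pi)$, and Eq. (11) forces $\rho\equiv0$ on $(a,\pi)$. Then $\Gamma(\tau)=\Gamma(\pi)=0$, a contradiction. Hence each node has exactly one sign.

**Step 2: no negative node precedes a positive node in $[0,\tau)$.** Otherwise there are positive nodes $a<b<\tau$ such that the nodes between them exist and are all negative. On $(a,b)$, the function $\rho$ is convex, satisfies $\int\rho\,x=0$, and is not identically zero because $p\neq0$. By Lemma 5 it vanishes on no subinterval, so there is just one node $c$ in between.

Let $G_1,G_2$ be the matrices of $[a,c]$ and $[c,b]$, and let $\lambda_1,\lambda_2$ be their lengths. On these pieces, $\rho$ equals $x^\top G_1^{-1}p$ and $-x^\top G_2^{-1}p$ respectively. The second sinusoid exceeds the first by $2\mu_c\sin(\alpha-c)$, where $\mu_c=\mu(\{c+\pi\})$. Therefore

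$$
p=2\mu_cHu(c),\qquad H=(G_1^{-1}+G_2^{-1})^{-1}.
$$

Put $L=\lambda_1+\lambda_2\le3\pi/5$ and $\lambda=\min(\lambda_1,\lambda_2)$. The identity

$$
s^\top Hs=\min_{s_1+s_2=s}\big(s_1^\top G_1s_1+s_2^\top G_2s_2\big)
$$

gives $H\preceq(\lambda_2^2G_1+\lambda_1^2G_2)/L^2$. Also $G_i\preceq\lambda_iI$ and $u(c)^\top G_iu(c)\le\lambda_i^3/3$. Hence

$$
|Hu(c)|^2\le\frac{\lambda_1\lambda_2}{L}\cdot\frac{\lambda_1^2\lambda_2^2}{3L}\le\Big(\frac{3\lambda L}{16}\Big)^2,
$$

where the last step uses $y(1-y)^3\le27/256$ at $y=\lambda/L$.

Since $\lambda\le3\pi/10$, we have $\lambda\le1.17\sin\lambda$. It follows that $|p|\le0.83\,\mu_c\sin\lambda$ and $|\ell|\le0.53\,\mu_c\sin\lambda$. On $(\tau,\pi)$, Eq. (10) gives $R\ge\mu_c\sin(\alpha-c)\ge\mu_c\sin\lambda$, so $\rho\ge1.47\,\mu_c\sin\lambda$. Eq. (11) then gives $|p|\ge1.01\,\mu_c\sin\lambda$. The two bounds on $|p|$ contradict $p\neq0$.

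**Step 3: there is no positive node after $\tau$.** Otherwise, let $J$ be the piece that starts at the last positive node. On it $R=s^\top x\ge0$ for some $s$. Eq. (7) gives $\ell=2P_JG_Js$, so $s\ne0$. By Eq. (10), some negative node precedes $J$.

Let $a$ be the last such node, and let $J'=[a,b]$ be the piece starting there. The node $b$ is positive, so $b>\tau$ by Step 2. Since $\int_{J'}\rho\,x=-p$, Lemma 5 applies to $\rho+x^\top G_{J'}^{-1}p$. It gives

$$
0\le2R(b)=\rho(b)+\ell^\top x(b)\le-\xi^\top\ell,\qquad\xi=\big(\tfrac\pi2G_{J'}^{-1}-I\big)x(b).
$$

However, $\xi^\top x>0$ on $J$ by Lemma 7(3). Thus $\xi^\top\ell=2\xi^\top P_JG_Js>0$ by Lemma 7(1), a contradiction.

**Step 4: the zero set.** The set $Z$ was arbitrary, so Steps 2 and 3 apply to all zeros of $\Gamma$. Let $b$ be the last point of $[0,\pi]$ with $\Gamma=0$, and $c$ the first with $\Gamma=p$. Include both as nodes. Then $\tau_j\le b<\min(\tau,c)$, and all zeros lie in $[c-\pi,b]$. On $J=[b,c]$,

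$$
R=-m[\sin(\tau-\alpha)]_+,\qquad\ell=-2mP_J\int_J[\sin(\tau-\alpha)]_+\,x\,d\alpha. \tag{12}
$$

By Lemma 5, $\rho=0$ on $(0,b)$.

Suppose first that $c\ge\tau$. Then $\rho=0$ on $(c,\pi)$ as well, while $\rho(c-)=-\ell^\top x(c)=2m\Psi_\tau(b,c)$. Hence

$$
c=\pi\quad\text{or}\quad\Psi_\tau(b,c)=0. \tag{13}
$$

In particular, $c\ne\tau$.

Suppose now that $c<\tau$, so that $\ell=-2mP_JG_Ju(\tau)$. If $j\ge2$, then $J\subset[\pi/2,\pi]$ and $x(\pi)^\top x\ge0$ on $J$. Lemma 7(1) gives $\rho(\pi-)\ge-\ell^\top x(\pi)>0$, contradicting Lemma 5 on the last piece. So $j=1$.

Since $\int_J\rho\sin(\tau-\alpha)=p^\top u(\tau)<0$, the function $\rho$ is negative somewhere on $J$. It is convex on $(0,\tau)$, so it vanishes on no subinterval there. Thus $b=0$, and the piece starting at $c$ has $\tau$ in its interior. By Lemma 5, $\rho$ is negative at the right end of that piece. This end must be $\pi$, since $\rho$ would vanish on any later piece.

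Together with the case $j=0$, we have shown that $p\ne0$ and that one of the following holds:

- **(A)** $j=0$, and the zero set of $\Gamma$ is $\{\pi\}$.
- **(B)** $j\ge1$, $b<\tau<c$, Eq. (13) holds, and the zero set is $[c-\pi,b]$.
- **(C)** $j=1$, $b=0<c<\tau$, and the zero set is $\{c-\pi,0\}$.

#### 3.1.5 Proof of Lemma 1

For large $t$, the zeros of $\Gamma_t$ lie close to those of $\Gamma$, and hence in an arc shorter than $\pi$. If there are none, then $\mu_t=0$, $\Phi_t\le0$, and all three claims hold. Otherwise Lemma 6 applies, and gives part 2. Denote the zeros by $\theta_1<\dots<\theta_r$, and let $A=[\theta_1,\theta_r]$.

*Part 1.* Every gap meets a target line. Thus $r\le2$ in case (A), and $r\le3\le k-1$ in case (C). In case (B), $A$ misses the line of $\tau$, so $r\le k$.

It remains to improve the last bound when $\omega>\omega_*$. If $j=1$, Eqs. (8) and (13) give $c>\omega+\delta$. Then $A$ can meet only the first target line, so $r\le2$.

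If $j\ge2$, then $c-b\le\pi-\omega<\pi-\omega_*$, so $\Psi_\tau(b,c)>0$. Consequently $c=\pi$, $-\ell^\top x(\pi)>0$, and $\theta_1\to0$. Suppose that $\theta_1\le0$. Then both networks vanish at $x(\theta_1+\pi)$, and for large $t$,

$$
\rho_t(\theta_1)=-\ell_t^\top x(\theta_1+\pi)>0 .
$$

This contradicts Lemma 6(1). So $A$ also misses the first target line, and $r\le k-1$.

*Part 3.* By Lemma 6(3) and Eq. (6), it suffices to show that $\varphi_t-p_t^\top u$ has at most one zero on $A$.

In cases (A) and (B), $\varphi_t$ and $\varphi_t'$ tend to zero uniformly on $A$. Two zeros would converge, along a subsequence, either to distinct zeros of $p^\top u$ less than $\pi$ apart or to a double zero. Both are impossible because $p\ne0$.

In case (C), Eq. (12) and Lemma 7(1) give $p^\top u<0$ on $[c,\pi]$. Hence $p_t^\top u>0$ on $A$ for large $t$, while $\varphi_t\le0$ there.

All three claims therefore hold for large $t$, contrary to the choice of the sequence. ∎

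#### 3.1.6 A Spurious Minimum for $\omega<\omega_*$

Let $n=k$, $b=\tau_{k-1}$ and $\tau=\tau_k$. Substitute $w_l=v_l+m_ke_l$ for $l<k$, and $w_k=m_kw$. As $q\to0$, the function $F/m_k^2$ converges uniformly on compact sets to

$$
F_0(e,w)=\frac12\,\mathbb E\Big(\sum_{l<k}\mathbf 1_{u(\tau_l)^\top x>0}\,e_l^\top x+[w^\top x]_+-[u(\tau)^\top x]_+\Big)^2 .
$$

Since $\Psi_\tau(b,\tau)>0$, Eq. (9) gives $c\in(\tau,\pi)$ with $\Psi_\tau(b,c)=0$. Define $\ell$ by Eq. (12), with $m=1$ and $J=[b,c]$. Then $\ell^\top x(c)=0$, so $\ell=-2a\,u(c)$ for some $a$. As $P_J\succ0$, we have $\int_J[\sin(\tau-\alpha)]_+\,\ell^\top x<0$, and thus $a>0$.

Take $w=\ell/2$, $e_{k-1}=w+u(\tau)$, and all other $e_l=0$. The odd part of the residual $R$ is $\ell^\top x/2$, so Eqs. (5) and (7) hold with $\rho(\alpha)=R(\alpha)+R(\alpha+\pi)$.

On $(b,c)$ we have $R=-[\sin(\tau-\alpha)]_+$, so $\Gamma(c)-\Gamma(b)=p$. On $(c,b+\pi)$ we have $R=\ell^\top x/2$, so $\rho=0$ and $\Gamma$ is constant on $[c-\pi,b]$. Since $\Gamma(c)+\Gamma(c-\pi)=p$, this constant is zero. The arc contains $\tau_1,\dots,\tau_{k-1}$ and the direction of $w$. We have therefore found a critical point of $F_0$ with positive value.

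The residual vanishes on the hyperplane $w^\perp$. Hence the Hessian of $F_0$ is the Gram matrix of the coordinates of $\mathbf 1_{u(\tau_l)^\top x>0}\,x$ for $l<k$, and of $\mathbf 1_{w^\top x>0}\,x$. These functions are linearly independent, because the $k$ hyperplanes are distinct. So the point is a strict local minimum.

Choose a small closed ball around it on which $F_0>0$, and whose boundary values exceed the value at the center. These strict inequalities hold for $F/m_k^2$ when $q$ is small, and then for all nearby targets. As in [10], a minimizer over the ball is a spurious local minimum. This completes the proof of Theorem 2. Taking $\omega=105^\circ$ gives Theorem 1. ∎

### 3.2 Proof of Corollary 1

Since $d\ge k$, the open set of Theorem 1 contains a linearly independent target $v_1',\dots,v_k'$. Choose an invertible $B$ with $Bv_l=v_l'$, and let $\Sigma=B^\top B$. Then $x=B^\top z$ for a standard Gaussian $z$. The change of variables $w_i\mapsto Bw_i$ turns the objective into Eq. (1) with target $v_1',\dots,v_k'$. ∎

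### 3.3 Proof of Theorem 3

All constants here are absolute. Scale the target so that its singular values lie in $[1,\kappa]$. The lines spanned by two target neurons then form an angle of at least $1/\kappa$. There are also vectors $z_l$ with $|z_l|\le1$ and $z_l^\top v_{l'}=\mathbf 1_{l=l'}$.

**A barrier.** The second and fourth Hermite coefficients of the ReLU are non-zero. So the tensors $\int u^{\otimes2}d\eta$ and $\int u^{\otimes4}d\eta$ have Frobenius norm at most $C\|R\|$. For

$$
\chi_l(u)=(z_l^\top u)^2\Big(\frac{(v_l^\top u)^2}{|v_l|^2}-\cos^2\gamma\Big),
$$

we obtain $|\int\chi_l\,d\eta|\le C\|R\|$, whereas $\int\chi_l\,d\nu=\sin^2\gamma/|v_l|$. Thus, if $C\|R\|<\sin^2\gamma/\kappa$, some non-zero neuron is at angle less than $\gamma$ from $v_l$ or $-v_l$.

Take $\gamma=1/(3\kappa)$, so that these $k$ open double cones are disjoint. For a small constant $c_1$, each of them contains exactly one neuron throughout the compact set $K=\{\|R\|\le c_1\kappa^{-3}\}$. The part $K_S\subseteq K$ with the ordering and signs in the theorem is therefore both open and closed in $K$.

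The loss is positive on $K_S$. Indeed, if $R=0$, letting $\gamma\to0$ shows that $w_l$ is parallel to $v_l$. The second moments give $|w_l|=|v_l|$. The linear part of $R$ then gives $\sum_{l\in S}v_l=0$, which is impossible.

It suffices to find a point of $K_S$ with $\|R\|<c_1\kappa^{-3}$, since a minimizer over $K_S$ is then a local minimum of $F$.

**A point below the barrier.** Let $s=|S|\le k/2$ and $e=\frac2{k-s}\sum_{l\in S}v_l$, so that $|e|\le4\kappa\sqrt s/k$. Set $w_l=-v_l$ for $l\in S$, and $w_l=v_l+e$ otherwise. In the decomposition $[y]_+=(|y|+y)/2$ the linear parts cancel, leaving

$$
R(x)=\frac12\int_0^1(e^\top x)\,Y_t\,dt,\qquad Y_t=\sum_{l\notin S}\operatorname{sign}\big((v_l+te)^\top x\big).
$$

The vectors $v_l+te$ have norm at least $1$ and form a matrix of spectral norm at most $3\kappa$. Their normalized Gram matrix is thus at most $\Lambda I$, with $\Lambda=9\kappa^2$.

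The Gaussian Hölder inequality [3, Theorem 1] states that for jointly Gaussian standard normals $X_l$ with covariance at most $\Lambda I$, and non-negative functions $f_l$,

$$
\mathbb E\prod_lf_l(X_l)\le\prod_l\big(\mathbb Ef_l(X_l)^\Lambda\big)^{1/\Lambda}.
$$

It gives $\mathbb E\exp(yY_t)\le\exp(k\Lambda y^2/2)$ for all real $y$, so $(\mathbb EY_t^4)^{1/4}\le C\kappa\sqrt k$. By Cauchy–Schwarz, $\|R\|\le C\kappa^2\sqrt{s/k}$.

If $s\le ck/\kappa^{10}$ with $c$ small, this is less than $c_1\kappa^{-3}$, and also $|e|<\sin\gamma$. So the point lies in $K_S$, as required. ∎

### 3.4 Technical Proofs

#### 3.4.1 Proof of Lemma 2

For local minima this result is due to [16]. We need it under second-order conditions alone, so we include a proof.

Write $x=(y,t)$, where $h$ does not depend on the last coordinate $t$. Let

$$
L(a,b,\lambda)=\tfrac12\,\mathbb E\big(\lambda g(y,a^\top y+bt)-h(y)\big)^2.
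$$

For a 2-homogeneous integrand $Q(y,t)$ that is smooth away from the origin, $Q_{tt}$ is 0-homogeneous. Hence $\mathbb E[|x|^2Q_{tt}]=d\,\mathbb EQ_{tt}=d\,\mathbb E[tQ_t]$. At $(a,b,\lambda)=(0,1,1)$, this reads

$$
\Delta_aL+L_{bb}=d\,L_b.
$$

The identity extends to our continuous integrand by approximation, since the derivatives can be placed on the Gaussian density.

By admissibility, the $(a,b)$-block of the Hessian is positive semidefinite with zero trace. So $L_{bb}=0$, and therefore $L_{b\lambda}=0$. Together with $L_b=0$, this shows that $b\mapsto\mathbb E\,g(y,bt)^2$ has zero derivative at $1$. That function is even and convex, so $\mathbb E\,g(y,t)^2=\mathbb E\,g(y,0)^2$.

Since $\mathbb E_t\,g(y,t)\ge g(y,0)\ge0$, the conditional variance of $g$ given $y$ vanishes. Thus $g(0,1)=g(0,-1)=0$, and $\mu$ is supported in $\{t=0\}$. ∎

#### 3.4.2 Proof of Lemma 3

We adapt the test-function and averaged-neuron arguments of Zhou, Ge and Jin [15]. Let $U_l$ be the closed cap of radius $\gamma$ about $y_l$. For small $\gamma$, the $2j$ caps $\pm U_l$ are disjoint, and the $U_l$ lie in a common open half-space.

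Every smooth even function on the sphere is the cosine transform $u\mapsto\int|u^\top x|\psi(x)\,dx$ of a continuous even $\psi$ [12, Sec. 3.5]. Hence $|\int\chi\,d\eta|\le C_\chi\epsilon$ for smooth even $\chi$. The same bound holds for linear $\chi$, since $\int u\,d\eta=2\,\mathbb E[Rx]$.

First take $\chi\ge0$ that vanishes within $\gamma/2$ of all $\pm y_l$ and equals $1$ outside the caps. This shows that the mass outside the caps is at most $C\epsilon$.

Next let $s_l^\pm=\int_{\pm U_l}u\,d\mu$. Take $\chi$ equal to a coordinate of $\pm u$ on $\pm U_l$, and to zero on the other caps. This gives $|s_l^+-s_l^--v_l|\le C\epsilon$. Linear functions give $|\sum_l(s_l^++s_l^--v_l)|\le C\epsilon$.

Thus $|\sum_ls_l^-|\le C\epsilon$, and by the half-space condition the caps $-U_l$ have mass at most $C\epsilon$. This proves part 1, and shows that $|s_l^+-v_l|\le C\epsilon$. Part 2 follows because $g(x)\ge\sum_l[x^\top s_l^+]_+$.

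For part 3, let $\vartheta>0$ be the angle between $v_l$ and $\operatorname{supp}\mu$. By the above, $0<\mu(U_l)\le2|v_l|$, and in particular $\vartheta\le2\gamma$. Write $x=(s,y)$, with $s$ the coordinate along $v_l$. Put

$$
\zeta(x)=b_1(s/t)\,b_2(y),\qquad t=c_2\vartheta.
$$

Here $b_1$ is an even smooth bump on $[-1,1]$ with maximum $b_1(0)=1$, and $b_2$ is a smooth, compactly supported probability density. For small $\gamma$, we can place $b_2$ so that the support of $\zeta$ avoids $u^\perp$ for all $u\in\pm U_{l'}$ with $l'\ne l$.

Integration by parts gives, for $u=(u_s,u_y)$,

$$
\int[u^\top x]_+\,\partial_s^2\zeta\,dx=|u_s|\int b_1\Big(\frac{u_y^\top y}{tu_s}\Big)b_2(y)\,dy\le\min\Big(1,\frac{Ct}{|u_y|}\Big).
$$

The target therefore contributes exactly $-|v_l|$ to $\int R\,\partial_s^2\zeta\,dx$. The measure $\mu$ contributes at most $Cc_2|v_l|+C\epsilon$. This is at most $|v_l|/2$ when $c_2$ and $\epsilon/|v_l|$ are small. Cauchy–Schwarz now gives $|v_l|/2\le C\epsilon\,t^{-3/2}$. ∎

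#### 3.4.3 Proof of Lemma 4

By the formula of Cho and Saul [4], the value of $\Phi$ at a unit vector with planar projection $a$ is

$$
\phi(a)=\int f(a^\top u)\,d\eta(u),\qquad 2\pi f(s)=\sqrt{1-s^2}+s(\pi-\arccos s).
$$

The function $\phi$ is continuous on the closed unit disc and analytic inside it. Since $(1-s^2)f''+sf'-f=0$, it solves the elliptic equation

$$
\operatorname{tr}\big((I-aa^\top)\nabla^2\phi\big)+a^\top\nabla\phi-\phi=0.
$$

Thus $\phi$ has no positive interior maximum and no negative interior minimum. Every component of $\{\phi\ne0\}$ therefore reaches the boundary circle.

We conclude by Radó's classical nodal argument. Suppose that $z$ exists, with projection $a_0$. Then $\phi$ and $\nabla\phi$ vanish at $a_0$, and $\nabla^2\phi(a_0)\succeq0$. The equation forces $\nabla^2\phi(a_0)=0$.

After a linear change of variables, the leading Taylor term at $a_0$ is a harmonic polynomial of degree at least three. So six short segments leave $a_0$, in cyclic order, with alternating signs of $\phi$. Extend each to a simple path that reaches the boundary without changing sign.

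Two paths of the same sign cannot meet again, since they would enclose a path of the opposite sign. The six endpoints thus keep their cyclic order, giving six sign changes on the circle. This is a contradiction. ∎

#### 3.4.4 Proof of Lemma 7

Let $\alpha_0$ be the midpoint of $J$, and put $\beta=\Delta/2$ and $S=\sin\Delta$. In the basis $x(\alpha_0),x(\alpha_0+\pi/2)$,

$$
x(\alpha)=\big(\cos(\alpha-\alpha_0),\sin(\alpha-\alpha_0)\big),\qquad u(b)=(\sin\beta,-\cos\beta),\qquad G_J=\tfrac12\operatorname{diag}(\Delta+S,\Delta-S).
$$

Hence $P_JG_J=\operatorname{diag}(N_+,N_-)$, where $N_\pm=(\Delta\pm S)/(\pi+\Delta\pm S)$.

(1) The assumption on $s$ reads $s_1\cos\beta\ge|s_2|\sin\beta$, and similarly for $s'$. So it suffices that $N_+\sin^2\beta>N_-\cos^2\beta$, which is equivalent to

$$
\pi S>(\pi\Delta+\Delta^2-S^2)\cos\Delta.
$$

This is clear for $\Delta\ge\pi/2$. Otherwise it follows from $\tan\Delta>\Delta+\Delta^3/3$ and $\Delta^2-S^2\le\Delta^4/3$.

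(2) The expression equals $(N_+-N_-)\sin\beta\cos\beta$, which is positive.

(3) We have $\xi^\top x(b)>0$ because $G_J\prec\frac\pi2I$. Also

$$
\xi^\top x(a+\pi)=\frac{\pi-\Delta+S}{\Delta-S}\sin^2\beta-\frac{\pi-\Delta-S}{\Delta+S}\cos^2\beta>0,
$$

because $(\Delta+S)\sin^2\beta-(\Delta-S)\cos^2\beta=S-\Delta\cos\Delta>0$. A sinusoid that is positive at both ends of an interval shorter than $\pi$ is positive throughout it.

(4) Over $\alpha\in J$, the quantity $x(\alpha)^\top P_Jx(b)$ is smallest at $\alpha=a$. There it has the sign of $(\pi+\Delta)\cos\Delta-\sin\Delta$. This function is strictly decreasing on $(0,\pi)$ and vanishes at $\pi-\omega_*$. ∎
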